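\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{Broadcast Source Coding with Fixed Lag Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single decoder that observes a memoryless source after a fixed lag (feedforward) needs the same rate as one that does not. We show that when $K$ decoders share one transmission, feedforward can divide the rate by $K$, and we solve several such problems exactly for memoryless finite alphabet sources and channels. With feedforward, we find the distortion region for any number of decoders whose channels and Wyner--Ziv side information are degraded in the same order. In particular, the sum in the Heegard--Berger formula becomes a maximum. With feedforward and no other side information, we find the region over an arbitrary broadcast channel in two cases: any number of decoders under Hamming distortion, and two decoders that want independent components of the source. For the degraded Heegard--Berger problem with two decoders, we find the rate-distortion function for arbitrary noisy lagged side information.
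\end{abstract}

\section{Introduction}

A sensor that reports upcoming events to a controller is describing data that the controller will eventually see for itself. Martinian and Wornell \cite{MW} asked what these delayed observations are worth. For a memoryless source observed exactly, they found that the observations simplify coding but save no rate, and they proposed the case of noisy observations for further study. No rate is saved even if the decoder also has Wyner--Ziv side information \cite{MeW}.

A forecast, however, usually has many listeners, with different channels and different prior knowledge. Their needs conflict, because the detail meant for one listener is interference to another. Delayed observations can remove this interference. Detail about samples that have already occurred disturbs nobody, since every listener can compute it and cancel it.

A small game shows the effect. In each of 10 rounds, Ann and Ben are each asked a Yes/No question, and both correct answers are then announced. Ben knows in advance the answers to all of Ann's questions. A coach who knows all 20 answers writes one note, which both read before the game. Without the announcements, perfect play requires a 20 bit note: the note must determine Ann's answers, and with these it must determine Ben's. With the announcements, 11 bits suffice, as we show in Section~\ref{sec:ex1}.

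We turn this observation into the following exact results, valid for every fixed positive lag. Sources and channels are memoryless, with finite alphabets except in the Gaussian case.
\begin{itemize}
\item With feedforward, if the channels and the side information are degraded in the same order, each decoder need only satisfy its own point-to-point inequality. The decoders are tied together only by a common channel input distribution and by nested test channels (Theorem~\ref{th:deg}).
\item With feedforward, nesting is free for Hamming distortion without side information, over any broadcast channel. It is also free in the scalar quadratic Gaussian problem, where all decoders attain their Shannon limits at once, at every bandwidth ratio (Corollaries~\ref{co:ham} and~\ref{co:mse}).
\item For two decoders with degraded side information and a noiseless link, we find the least rate for arbitrary noisy lagged observations. The result extends to more decoders under an ordering condition (Theorem~\ref{th:noisy}).
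\item With feedforward, we determine when independent sources can be sent over an arbitrary two-receiver broadcast channel. For binary inputs the answer is an explicit integral. The same method solves a class of Heegard--Berger problems with non-degraded side information (Theorem~\ref{th:two}).
\end{itemize}
Without feedforward, we know of no such characterization for lossy transmission over degraded broadcast channels, even Gaussian ones \cite{RFZ,NTG}, or for the general two-receiver broadcast channel \cite{EK}.

Feedforward originates in \cite{WM,Pr}. That it can lower rates in a network was shown for two descriptions by Pradhan \cite{Pr}, who treated the Gaussian source, and by Venkataramanan and Pradhan \cite{VP}, who gave an achievable region for discrete sources. The Gaussian encoder of \cite{MeW} does not depend on the side information, so it already yields the noiseless link analogue of our Gaussian result. Simeone and Permuter \cite{SP} studied two decoders with different lags for sources with memory.

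Our codes combine known ideas. Using feedforward to recover data tied to earlier blocks appears in \cite{MW,VP}, staggered layers in \cite{Fo}, and broadcasting to receivers that know part of the message in \cite{Tu,KS}. Two of our converses use the Csisz\'ar sum identity \cite{EK} in telescoping form.

Section~\ref{sec:prob} states the problem, and Sections~\ref{sec:ex1} and~\ref{sec:ex2} give examples. Section~\ref{sec:gen} develops the general code and solves the degraded case. Section~\ref{sec:noisy} treats noisy lagged observations, Section~\ref{sec:two} treats two decoders without degradation, and Section~\ref{sec:end} concludes. The converses are in the appendix.

\section{Problem Description}
\label{sec:prob}

Logarithms are binary, $h$ is the binary entropy function, and alphabets are finite unless stated otherwise. We write $X^t$ for the first $t$ terms of a sequence and $X_{>t}$ for the remaining terms.

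The tuples $(X_t,Y_{1,t},\ldots,Y_{K,t},W_{1,t},\ldots,W_{K,t})$, $1\le t\le n$, are i.i.d. The encoder maps $X^n$ to an input $A^N$ of a memoryless broadcast channel, and decoder $k$ receives $B_k^N$. For a fixed lag $\Delta\ge1$, decoder $k$ forms its estimate $\hat X_{k,t}$ from
\[
B_k^N,\qquad Y_k^n,\qquad W_k^{t-\Delta}.
\]
As in \cite{MW}, the whole transmission precedes reconstruction. We call $Y_k$ the \emph{advance} and $W_k$ the \emph{lagged} side information. \emph{Feedforward} means that $W_k=X$ for every $k$.

Decoder $k$ has a distortion measure $d_k$ with values in $[0,d_{\max}]$. The vector $D=(D_1,\ldots,D_K)$ is \emph{achievable} at bandwidth ratio $\kappa$ if, for every $\epsilon>0$ and all large $n$, some code with $N\le(\kappa+\epsilon)n$ has expected average distortions at most $D_k+\epsilon$. A \emph{noiseless link} is the binary channel with $B_k=A$ for all $k$, and in that case $R(D)$ denotes the least such $\kappa$. The positive lag problem of \cite{MW} has a noiseless link, $K=1$ and constant $Y_1$.

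We write $P\preceq P'$ if the channel from $X$ to $P$ is a stochastically degraded version of the channel from $X$ to $P'$. We call $P$ and $P'$ \emph{equivalent} if this holds in both directions, and we use the same notation for channels from $A$. The system is \emph{degraded} if $Y_1\preceq\cdots\preceq Y_K$ and $B_1\preceq\cdots\preceq B_K$.

Variables $U_1,\ldots,U_J$ form a \emph{chain} if
\[
U_1-U_2-\cdots-U_J-X-(\text{all side information})
\]
is Markov. Channels from $X$ ordered by $\preceq$ can always be coupled into a chain. For a chain, any side information $P$, and $i<j$,
\[
I(X;U_j|U_i,P)=I(X;U_j|P)-I(X;U_i|P).
\]
We say that $U_k$ \emph{meets} $D_k$ if $E\,d_k(X,g_k(U_k,Y_k))\le D_k$ for some function $g_k$.

For a degraded system with a noiseless link and no lagged side information, Heegard and Berger \cite{HB} proved that the least rate is
\begin{equation}\label{eq:hb}
\min\sum_{k=1}^K I(X;U_k|U_{k-1},Y_k),
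\end{equation}
over chains in which each $U_k$ meets $D_k$, with $U_0$ constant.

\section{Example: Independent Bits \& Nested Side Information}
\label{sec:ex1}

Let $X=(S_1,\ldots,S_K)$ consist of independent fair bits. Decoder $k$ has $Y_k=(S_1,\ldots,S_{k-1})$ and wants $S_k$ exactly. The sum in \eqref{eq:hb} rearranges to $\sum_kI(S_k;U_k|Y_k)=K$.

With feedforward, the encoder sends the $n+(K-1)\Delta$ bits
\[
m_t=S_{1,t}\oplus S_{2,t-\Delta}\oplus\cdots\oplus S_{K,t-(K-1)\Delta},
\]
where samples outside $1,\ldots,n$ are zero. At time $t$, decoder $k$ examines $m_{t+(k-1)\Delta}$. It knows the first $k-1$ terms from its advance side information and the last $K-k$ terms from feedforward. What remains is $S_{k,t}$. The rate therefore falls from $K$ to $1$. The game in the introduction is the case $K=2$, $\Delta=1$, $n=10$.

No larger factor is possible on a noiseless link. Sending $K$ separate Wyner--Ziv codes uses no lagged information, and each code needs rate at most $R(D)$ by Proposition~\ref{pr:conv} in the appendix.

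\section{Example: Binary Source \& Erased Side Information}
\label{sec:ex2}

The same idea works for lossy coding. We describe an example informally here, and Theorem~\ref{th:deg} justifies it.

Let $X$ be a fair bit. Decoder 1 has no advance side information and tolerates Hamming distortion $D_1\approx0.11$, where $h(D_1)=1/2$. Decoder 2 sees $X$ through a channel with erasure probability $1/2$ and wants it exactly. Each alone needs rate $1/2$. By \eqref{eq:hb} and Fano's inequality, together they need $\min\,[1-H(X|U_1)/2]=3/4$.

Split the source into blocks, and quantize block $b$ at rate $1/2$ for decoder 1. Write the index as two parts $(i_b,i_b')$ of rate $1/4$ each, so that decoder 2 can find $i_b'$ from $i_b$ and its side information. To recover the block exactly, decoder 2 then needs a further hash $s_b$ of rate $1/4$. The classical code sends all three strings. With feedforward we send only
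\[
i_b\qquad\text{and}\qquad i_b'\oplus s_{b-1}.
\]
When decoder 1 reaches block $b$, it has seen block $b-1$, so it computes $s_{b-1}$ and obtains $i_b'$. Decoder 2 works in the other direction: it computes $i_b'$ and obtains $s_{b-1}$. Both are served at rate $1/2$.

\section{Finite Alphabet Sources \& Arbitrary Distortion}
\label{sec:gen}

The general code has two components. One turns a chain of test channels into layers of data, and the other broadcasts data losslessly. We describe them, combine them with staggered timing, and analyze the result.

\subsection{Subsystems}

\subsubsection{Layering Subsystem}

We write $V_{1:j}$ for $(V_1,\ldots,V_j)$.

\begin{lemma}\label{le:layer}
Let $U_1,\ldots,U_J$ be a chain and $\delta>0$. There are an integer $L$ and functions $V_1,\ldots,V_J$ of $X^L$ such that, for every $j$:
\begin{enumerate}
\item[(a)] $V_{1:j}$ determines a word $\hat U_j^L$ whose expected joint type with $X^L$ is within $\delta$ of the law of $(U_j,X)$ in total variation;
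\item[(b)] $\bigl|\frac1L H(V_{1:j}|P^L)-I(X;U_j|P)\bigr|\le\delta$ whenever $P$ is one of the variables $Y_k$ or $(Y_k,W_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_j$ be the $j$th index of a superposition covering code whose layer rates slightly exceed $I(X;U_j|U_{j-1})$. Let $L\to\infty$ while the excess rates tend slowly to zero. The covering lemma \cite{EK} gives (a) with error $o(1)$, and
\[
I(V_{1:j};P^L)+H(V_{1:j}|P^L)=H(V_{1:j})\le L\,I(X;U_j)+o(L).
\]
Let $Q$ be uniform on $1,\ldots,L$. Since the source is memoryless,
\begin{align*}
I(V_{1:j};P^L)&\ge L\,I(\hat U_{j,Q};P_Q)=L\,I(U_j;P)-o(L),\\
H(V_{1:j}|P^L)=I(X^L;V_{1:j}|P^L)&\ge L\,I(X_Q;\hat U_{j,Q}|P_Q)=L\,I(X;U_j|P)-o(L).
\end{align*}
These lower bounds add up to the upper bound within $o(L)$, so each is tight within $o(L)$.
\end{proof}

\subsubsection{Lossless Broadcast Subsystem}

We use the following theorem of Tuncel \cite{Tu}. Let $(C,C_1,\ldots,C_K)$ be a memoryless source. The encoder sees $C^\ell$ and decoder $k$ sees $C_k^\ell$. Suppose that some input distribution satisfies
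\[
H(C|C_k)<\gamma\,I(A;B_k)\qquad\text{for all }k.
\]
Then $\lfloor\gamma\ell\rfloor$ channel uses convey $C^\ell$ to all decoders, with error probability tending to zero as $\ell\to\infty$. The codewords are drawn from the input distribution, so the code can also obey any average cost constraint that this distribution satisfies strictly.

\subsection{Staggered Encoder and Decoders}
\label{sec:code}

Apply Lemma~\ref{le:layer} to a chain $U_1,\ldots,U_K$. Divide the source into $\beta$ blocks, each consisting of $\ell$ groups of $L$ samples. We keep $L$ and $\beta$ fixed and let $\ell\to\infty$. Let $V_i[\tau]$ be the sequence of $\ell$ values of layer $i$ in block $\tau$.

\emph{Stage $\tau$} is the time at which the $\Delta$th sample of block $\tau$ is due. By then the decoders have the lagged side information for all earlier blocks. The first $\Delta-1$ samples of each block, and any samples left over at the end, are reproduced arbitrarily. Their effect on the distortion vanishes as $\ell\to\infty$.

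Blocks numbered outside $1,\ldots,\beta$ are independent dummy blocks with the same statistics, known to everyone. At the end we fix a realization of them that does not increase the error probability.

\medskip\noindent\textbf{Encoder.} For $b=1,\ldots,\beta+K-1$, use the lossless broadcast subsystem to send the packet
\[
C[b]=\bigl(V_1[b],\,V_2[b-1],\,\ldots,\,V_K[b-K+1]\bigr).
\]

\noindent\textbf{Decoder $k$.} Decode the packets in order, packet $b$ at stage $b-k+1$ (at the outset if $b<k$). For the component $V_i[b-i+1]$, use the following side information about block $b-i+1$:
\begin{enumerate}
\item its layers $1,\ldots,i-1$, which were in earlier packets;
\item its advance side information $Y_k$;
\item if $i>k$, its lagged side information $W_k$, which is available because $b-i+1<b-k+1$.
\end{enumerate}
At stage $\tau$ the decoder thus holds $V_1[\tau],\ldots,V_k[\tau]$. It forms the words $\hat U_k^L$ and outputs $g_k(\hat U_{k,t},Y_{k,t})$.

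\subsection{Rate-Distortion Analysis}

\begin{thrm}\label{th:ach}
For any broadcast channel, any side information and any numbering of the decoders, $D$ is achievable if there are an input distribution and a chain such that each $U_k$ meets $D_k$ and
\begin{equation}\label{eq:ach}
I(X;U_k|Y_k)+I(X;U_K|U_k,Y_k,W_k)\le\kappa\,I(A;B_k),\qquad k=1,\ldots,K.
\end{equation}
\end{thrm}

\begin{proof}
If $I(A;B_k)=0$, then $U_k$ is independent of $X$ given $Y_k$, so decoder $k$ attains $D_k$ from $Y_k$ alone. We keep its layer but do not require it to decode.

Consider any other decoder, and suppose that it has the correct earlier packets. The components of a packet come from different blocks. Hence the packet and its side information form an i.i.d.\ sequence of length $\ell$, with conditional entropy per term
\begin{align*}
&\sum_{i\le k}H(V_i|V_{1:i-1},Y_k^L)+\sum_{i>k}H(V_i|V_{1:i-1},Y_k^L,W_k^L)\\
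&\qquad=H(V_{1:k}|Y_k^L)+H(V_{1:K}|V_{1:k},Y_k^L,W_k^L)\le L\bigl(\kappa I(A;B_k)+3\delta\bigr).
\end{align*}
The inequality follows from Lemma~\ref{le:layer}(b) and \eqref{eq:ach}. For small $\delta$, each packet can therefore be sent in $(\kappa+\epsilon/2)L\ell$ channel uses with vanishing error probability.

Choose $\beta$ so that $(\kappa+\epsilon/2)(\beta+K-1)\le(\kappa+\epsilon)\beta$. By a union bound over the first wrongly decoded packet, all packets are decoded correctly with probability tending to one. By Lemma~\ref{le:layer}(a), the distortion of decoder $k$ is at most $D_k+d_{\max}\delta+o(1)$.
\end{proof}

With feedforward the second term of \eqref{eq:ach} is zero, and for degraded systems the resulting condition is also necessary.

\begin{thrm}\label{th:deg}
In a degraded system with feedforward, $D$ is achievable if and only if there are an input distribution and a chain such that each $U_k$ meets $D_k$ and
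\[
I(X;U_k|Y_k)\le\kappa\,I(A;B_k),\qquad k=1,\ldots,K.
\]
In particular, over a noiseless link,
\[
R(D)=\min\,\max_k\,I(X;U_k|Y_k),
\]
where the minimum is over the same chains as in \eqref{eq:hb}.
\end{thrm}

\begin{proof}
Combine Theorem~\ref{th:ach} with Proposition~\ref{pr:conv} in the appendix.
\end{proof}

If the test channels that are best for the individual decoders already form a chain, degradation is not needed.

\begin{corol}\label{co:ham}
Assume feedforward, no advance side information, and Hamming distortion at every decoder. Let $R_X$ be the ordinary rate-distortion function of the source. Over an arbitrary broadcast channel, $D$ is achievable if and only if some input distribution satisfies $R_X(D_k)\le\kappa I(A;B_k)$ for all $k$.
\end{corol}

\begin{proof}
For any finite source under Hamming distortion, the optimal test channels at different distortion levels are ordered by degradation \cite{EC}. Number the decoders by decreasing $D_k$ and apply Theorem~\ref{th:ach}. Necessity follows from Proposition~\ref{pr:conv}.
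\end{proof}

Take the channel to be a bundle of noiseless links, with one decoder for each subset of the links. Corollary~\ref{co:ham} then solves the multiple description problem with feedforward under Hamming distortion, for any number of descriptions. Every subset attains the distortion-rate function at its total rate.

In the next result the reconstructions are real numbers, and $R_{X|Y}$ is the conditional rate-distortion function.

\begin{corol}\label{co:mse}
Assume feedforward, squared error distortion, and $D_k>0$ for all $k$.
\begin{enumerate}
\item[(a)] Let $X$ take finitely many real values, with arbitrary side information and an arbitrary broadcast channel. For achievability it is necessary that some input distribution satisfy $R_{X|Y_k}(D_k)\le\kappa I(A;B_k)$ for all $k$. It is sufficient that one satisfy $R_{X|Y_k}(D_k)+\frac12\le\kappa I(A;B_k)$ for all $k$.
\item[(b)] Let $X$ and $Y_k$ be jointly Gaussian scalars with $\mathrm{Var}(X|Y_k)=\sigma_k^2>0$. Let the channel be a power constrained additive Gaussian broadcast channel with signal-to-noise ratios $\rho_k>0$, in any order, and let $\kappa>0$. Then $D$ is achievable if and only if $D_k\ge\sigma_k^2(1+\rho_k)^{-\kappa}$ for all $k$.
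\end{enumerate}
\end{corol}

\begin{proof}
Inequality \eqref{eq:single} in the appendix holds for general alphabets, and its left side is at least $nR_{X|Y_k}(D_k+\epsilon)$. This gives both converses.

For achievability take $U_k=X+\xi_k$, where $\xi_k$ is Gaussian with variance $\nu_k$. Numbered by decreasing $\nu_k$, these test channels form a chain.

In (a), take $\nu_k=D_k$ and use $U_k$ as the reconstruction. Let $\hat X$ attain $R_{X|Y_k}(D_k)$, independently of the noise. As in \cite{Za},
\[
I(X;U_k|Y_k)\le I(X;\hat X|Y_k)+I(X-\hat X;X-\hat X+\xi_k)\le R_{X|Y_k}(D_k)+\tfrac12 .
\]
Replace $U_k$ by the tuple of finely quantized values of $U_1,\ldots,U_k$. This gives a finite chain, does not increase the mutual information, and changes the distortion arbitrarily little.

In (b), choose $\nu_k$ with $1+\sigma_k^2/\nu_k=(1+\rho_k)^\kappa$. Then $I(X;U_k|Y_k)$ equals $\kappa$ times the capacity of channel $k$, and linear estimation gives the stated distortion. Quantize $X$ to $X'$ and $Y_k$ to $Y_k'$, and let $U_k'$ be the tuple of quantized values of $X'+\xi_i$, $i\le k$. Then
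\[
I(X';U_k'|Y_k')\le\tfrac12\log\bigl(1+\mathrm{Var}(X')/\nu_k\bigr)-I(Y_k';U_k').
\]
As the quantizers become fine, lower semicontinuity of mutual information makes the limit superior of the right side at most $I(X;U_k|Y_k)$. For the same reason, a quantized Gaussian input of slightly reduced power, with quantized outputs, approaches all $K$ capacities. The quantized source and the linear estimates converge in mean square. Apply Theorem~\ref{th:ach} to the finite system, with $\kappa$ increased arbitrarily little.
\end{proof}

Without feedforward, the simultaneous optimality in (b) is known to fail under bandwidth expansion \cite{RFZ}.

\section{Noisy Lagged Side Information}
\label{sec:noisy}

We now consider lagged observations that differ from the source. Assume a noiseless link and $Y_1\preceq\cdots\preceq Y_K$, and put $Y_{K+1}=X$. We require an index $j\in\{1,\ldots,K\}$ and a variable $Z\preceq Y_{j+1}$ such that
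\begin{equation}\label{eq:order}
(Y_k,W_k)\text{ is equivalent to }Z\ \text{ for }k<j,\qquad (Y_k,W_k)\preceq Y_{k+1}\ \text{ for }k\ge j.
\end{equation}
This includes three cases.
\begin{enumerate}
\item Two decoders with \emph{arbitrary} $W_1$ and $W_2$. Take $j=2$ and $Z=(Y_1,W_1)$.
\item Any number of decoders with a common $W$ such that $X-W-Y_k$ is Markov for $k<K$. Take $j=K$ and $Z=W$.
\item No lagged side information. Take $j=1$ and $Z$ constant, and the theorem below reduces to \eqref{eq:hb}.
\end{enumerate}

\begin{thrm}\label{th:noisy}
For a noiseless link, degraded advance side information, and lagged side information satisfying \eqref{eq:order},
\[
R(D)=\min\Bigl[\max\Bigl\{I(X;T|Y_j),\ \max_{k<j}\bigl(I(X;U_k|Y_k)+I(X;T|U_k,Z)\bigr)\Bigr\}+\Sigma\Bigr],
\]
where
\[
\Sigma=I(X;U_j|T,Y_j)+\sum_{k>j}I(X;U_k|U_{k-1},Y_k).
\]
The minimum is over chains $U_1,\ldots,U_{j-1},T,U_j,\ldots,U_K$ in which each $U_k$ meets $D_k$.
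\end{thrm}

\begin{proof}
Apply Lemma~\ref{le:layer} to the whole chain. Send the first $j$ layers with the staggered code for decoders $1,\ldots,j$, with $T$ as the last variable. Equivalent side information gives equal conditional mutual informations. So the proof of Theorem~\ref{th:ach} shows that any rate above the maximum in braces suffices.

Decoder $j$ uses no lagged information in this code. Each decoder $k>j$ can follow the same schedule, because replacing $Y_j$ by $Y_k$ does not increase the conditional entropy of a packet.

For each $k\ge j$, send the layer belonging to $U_k$ by Slepian--Wolf binning, at its conditional entropy given $Y_k$ and the preceding layers. Decoders $k,\ldots,K$ all recover it. These layers cost $\Sigma+O(\delta)$ in total. The converse is in the appendix.
\end{proof}

For two decoders, with $Z=(Y_1,W_1)$, the quantity being minimized is the larger of $I(X;U_2|Y_2)$ and
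\[
I(X;U_1|Y_1)+I(X;U_2|U_1,Y_2)-\bigl[I(T;Z|U_1)-I(T;Y_2|U_1)\bigr].
\]
The first two terms are the Heegard--Berger rate. The bracket is a one-way secret key rate \cite{AC} between the encoder and decoder 1, with decoder 2 as the eavesdropper. In particular, lagged observations save nothing if $Y_2$ is less noisy than $(Y_1,W_1)$.

In the example of Section~\ref{sec:ex2}, suppose that $W_1$ is the source erased with probability $q$. The displayed expression becomes
\[
1-(1-q)H(X|U_1)+\bigl(\tfrac12-q\bigr)H(X|T),
\]
with $0\le H(X|T)\le H(X|U_1)\le\frac12$. Hence $R(D)=\frac12+\frac12\min\{q,\frac12\}$.

\section{Two Decoders \& Arbitrary Channels}
\label{sec:two}

When neither decoder is uniformly better, we split the channel input into many layers and give each layer to the decoder that sees it better. Feedforward lets the other decoder catch up before the next layer is needed.

\subsection{The Layered Information of a Channel}

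Fix a channel from $A$ to $(B_1,B_2)$, and let $I_k(p)=I(A;B_k)$ for $A\sim p$. Define
\begin{equation}\label{eq:G}
G(p)=\sup\sum_{j=1}^J\max_{k=1,2}I(T_j;B_k|T_{j-1}).
\end{equation}
The supremum is over all $J$ and all finite Markov chains $T_1-\cdots-T_J-(B_1,B_2)$ with $T_J=A\sim p$, and $T_0$ is constant. We call the sum the \emph{value} of the chain. It is at most $H(A)$.

Although $J$ is unbounded, $G$ has a simple description, in the spirit of Ma and Ishwar's description of infinite-round interactive coding \cite{MI}.

\begin{lemma}\label{le:G}
$G$ is the least function that vanishes at the point masses and makes both $G-I_1$ and $G-I_2$ concave. It is concave and upper semicontinuous. For binary $A$, with $p=\Pr[A=1]$,
\begin{equation}\label{eq:green}
G(p)=\int_0^1\min\{p(1-q),\,q(1-p)\}\,\max_k\bigl(-I_k''(q)\bigr)\,dq .
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\sum_i\lambda_ip_i$. Form a chain that first reveals $i$. It then runs a nearly optimal chain for $p_1$ if $i=1$, revealing nothing otherwise, then does the same for $p_2$, and so on. For either $k$ this gives
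\[
G(p)\ge I_k(p)-\sum_i\lambda_iI_k(p_i)+\sum_i\lambda_iG(p_i).
\]
So $G-I_k$ is concave, and hence so is $G$.

Now let $F$ be any function with the stated properties, and let $q_j$ be the posterior of $A$ given $T_j$. The $q_j$ form a martingale, so
\[
I(T_j;B_k|T_{j-1})=E[I_k(q_{j-1})-I_k(q_j)]\le E[F(q_{j-1})-F(q_j)].
\]
Summing over $j$ gives $G\le F$.

For semicontinuity, write a distribution near $p$ as $p'=(1-\eta)p+\eta q$ with $\eta$ small. Let $\Theta$, generated from $A$, indicate the mixture component. Summing
\[
I(T_j;B_k|T_{j-1})\le I(T_j;\Theta|T_{j-1})+I(T_j;B_k|T_{j-1},\Theta)
\]
over $j$, with the better $k$ in each term, gives $G(p')\le h(\eta)+(1-\eta)G(p)+\eta G(q)$.

For binary $A$, the two concavity conditions say that $-F''\ge\max_k(-I_k'')$ on $(0,1)$, as measures. The least solution with zero boundary values is the Green's function integral \eqref{eq:green}. It converges because $0\le-I_k''\le-h''$.
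\end{proof}

\subsection{The Exact Region}

Let $X=(S_0,S_1,S_2)$, where $S_1$ and $S_2$ are conditionally independent given $S_0$. Decoder $k$ must reproduce $S_0$ with vanishing Hamming distortion, and $S_k$ within distortion $D_k$ under any bounded measure on that component. Put $r_k=R_{S_k|S_0}(D_k)$, assumed finite.

\begin{thrm}\label{th:two}
Assume feedforward and the source and demands just described.
\begin{enumerate}
\item[(a)] With no advance side information and an arbitrary two-receiver broadcast channel, the demands are achievable if and only if some $p$ satisfies
\[
H(S_0)+r_k\le\kappa I_k(p)\quad(k=1,2),\qquad H(S_0)+r_1+r_2\le\kappa G(p).
\]
\item[(b)] Let the link be noiseless, and let $(Y_1,Y_2)$ be the output of an arbitrary channel with input $S_0$. Let $G_Y$ be the function \eqref{eq:G} of that channel, evaluated at the law of $S_0$. Then the least rate is
\[
\max\bigl\{H(S_0|Y_1)+r_1,\ \ H(S_0|Y_2)+r_2,\ \ H(S_0)+r_1+r_2-G_Y\bigr\}.
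\]
\end{enumerate}
\end{thrm}

\begin{proof}
The converses are in the appendix. For achievability we use blocks and stages as in Section~\ref{sec:code}. A conditional source code describes each block of $S_k$, given $S_0$, at rate close to $r_k$.

(a) Fix a chain with value close to $G(p)$, and put $a_{kj}=I(T_j;B_k|T_{j-1})$. Draw a superposition code with $J$ layers according to the chain. The index of layer $j$ has a common part of rate just below $\min_ka_{kj}$ and a private part of rate just below $|a_{1j}-a_{2j}|$. A part is empty if its nominal rate is zero. The private part is meant for the decoder with the larger $a_{kj}$.

Suppose that a decoder knows layers $1,\ldots,j-1$. By the packing lemma \cite{EK}, the better decoder can then decode layer $j$, and the other can do so once it knows the private part. Averaged over codebooks, the error probability does not depend on the messages, so the messages need not be uniform.

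Send $\beta+J$ codewords. In codeword $b$, the private part of layer $j$ carries a function of source block $b-J+j-1$, and the common parts carry a function of block $b$. At stage $b-J+j-1$, both decoders can compute the private parts of layers $1,\ldots,j-1$ from feedforward. They therefore decode those layers in turn, and the better decoder for layer $j$ obtains its private part on time. At stage $b$ all the private parts are known, and both decoders obtain all the common parts.

Thus, for large $\beta$, each block can be described on time by one common and two private messages. Their rates per source sample approach
\[
c=\kappa\sum_j\min_ka_{kj}\qquad\text{and}\qquad\pi_k=\kappa I_k(p)-c,
\]
and $c+\pi_1+\pi_2$ is $\kappa$ times the value of the chain. Increase $\kappa$ slightly and choose the chain close enough to optimal. The hypotheses then give
\[
H(S_0)+r_k<c+\pi_k,\qquad H(S_0)+r_1+r_2<c+\pi_1+\pi_2,
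\]
except where both sides are zero and nothing need be sent.

If $H(S_0)\ge c$, fill the common message with the description of $S_0$ and repeat the excess in both private messages. Otherwise, move the overflow $(r_k-\pi_k)^+$ of each private description into the common message. In either case the inequalities show that everything fits.

(b) Fix a chain $T_1,\ldots,T_J=S_0$ whose value $v$ for the side information channel is close to $G_Y$. Apply Lemma~\ref{le:layer} to the source $S_0$, and replace the last layer by $S_0^L$, which preserves part (b) of the lemma. Put
\[
e_{kj}=I(S_0;T_j|T_{j-1},Y_k)=I(S_0;T_j|T_{j-1})-I(T_j;Y_k|T_{j-1}).
\]
Compute two independent random bin indices of $V_j[b]$, with rates $\min_ke_{kj}+3\delta$ and $|e_{1j}-e_{2j}|$ per source sample. Send the first as it is. Send the second added modulo two to a private string computed from block $b-J+j-1$.

Given the earlier layers, the decoder with the smaller $e_{kj}$ recovers $V_j[b]$ from the first index. It then computes the second index and reads the string. One stage later, the other decoder computes the string from feedforward, removes it, and recovers $V_j[b]$ from both indices. By induction on $j$, every string is read on time, and both decoders know block $b$ of $S_0$ at stage $b$.

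Up to $O(\delta)$, this uses rate $\sigma=\sum_j\max_ke_{kj}$ and gives decoder $k$ private strings of total rate $\sigma-H(S_0|Y_k)$. Use these strings for the description of $S_k$, and send any remainder directly. With $\mu_k=H(S_0|Y_k)+r_k$, the total rate is
\[
\sigma+(\mu_1-\sigma)^++(\mu_2-\sigma)^+=\max\{\sigma,\ \mu_1,\ \mu_2,\ \mu_1+\mu_2-\sigma\}.
\]
Since $\sum_j\min_ke_{kj}=H(S_0)-v$, the last entry equals $H(S_0)+r_1+r_2-v$. This proves the claim if $\sigma\le\max_k\mu_k$.

Otherwise, use the one-layer chain on a fraction of each block. That chain has $\sigma=\max_kH(S_0|Y_k)\le\max_k\mu_k$, so some fraction makes the combined $\sigma$ equal to $\max_k\mu_k$. The total rate is then $\max_k\mu_k$.
\end{proof}

As an example of (a), consider the binary skew-symmetric channel, a standard test case for broadcast bounds. It has $I_1(q)=h(q/2)-q$ and $I_2(q)=I_1(1-q)$. For $q<1/2$ the larger curvature is $-I_1''(q)=1/(q(2-q)\ln2)$. By symmetry and concavity,
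\[
\max_pG(p)=G(1/2)=\frac1{\ln2}\int_0^{1/2}\frac{dq}{2-q}=\log\frac43\approx0.415 .
\]
Since $I_k(1/2)\approx0.311$ exceeds half of this, two independent sources can be sent with feedforward at a total of exactly $\log(4/3)$ bits per channel use. Without feedforward the total is below $0.375$ \cite{NE}.

Part (b) shows that Theorem~\ref{th:deg} needs degradation. Let $S_0=(Y_1,Y_2)$, where $Y_1,Y_2,S_1,S_2$ are independent fair bits, and let all demands be lossless. Then $G_Y=2$ and the least rate is $2$. With nested test channels, the decoder with the finer one would learn all of $X$, which takes rate $3$.

\section{Concluding Remarks}
\label{sec:end}

For a memoryless source, lagged side information says nothing about the sample being reconstructed. It does tell each decoder about the parts of the transmission meant for the others. With feedforward, this reduces degraded lossy broadcasting to point-to-point conditions on nested test channels, and it determines what an arbitrary two-receiver channel can carry from independent sources. With noisy observations and two degraded decoders on a noiseless link, the saving is governed by a secret key rate.

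Several cases remain open. We have not solved non-degraded systems with general sources and distortion measures. The converse of Theorem~\ref{th:two} is specific to two decoders, and for nonbinary inputs we have no bound on the number of layers needed to approximate $G$. Noisy lagged observations combined with a noisy channel include the classical lossy broadcast problem as a special case. It would also be useful to find codes for these problems as simple as the one in \cite{MW}.

\appendix
\section{Converses}

Throughout, we take a code with $N\le(\kappa+\epsilon)n$ and distortions at most $D_k+\epsilon$. The index $Q$ is uniform on $1,\ldots,n$ and independent of everything else, and the single-letter variables are those at time $Q$. The input distribution is the average of the laws of $A_1,\ldots,A_N$.

To let $\epsilon\to0$ we need bounded auxiliary alphabets. Replace each variable of a chain by the tuple consisting of it and its predecessors, so that the chain becomes a tree. At any node, hold the subtrees below its children fixed and vary the children's probabilities. The posterior of $X$ at that node is affine in these probabilities. When that posterior is fixed, so are the $K$ distortions and the at most $K$ rate expressions. By Carath\'eodory's theorem, applied from the root downward, $|\mathcal X|+2K$ children per node suffice. The parameter sets in Theorems~\ref{th:deg} and~\ref{th:noisy} are therefore compact, so the minima are attained and we may pass to the limit.

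\subsection{Individual Decoders and Degraded Systems}

For one decoder, the following argument is that of \cite{MeW}.

\begin{prop}\label{pr:conv}
Suppose that $D$ is achievable, with any lagged side information. Then there are an input distribution and test channels from $X$ to $U_k$ such that each $U_k$ meets $D_k$ and $I(X;U_k|Y_k)\le\kappa I(A;B_k)$. In a degraded system the $U_k$ can be taken to form a chain.
\end{prop}

\begin{proof}
Put $U_k=(Q,B_k^N,X^{Q-1},Y_{k,>Q})$. Given $X_Q$, it is independent of the side information at time $Q$. All earlier side information can be simulated from $X^{Q-1}$, so $U_k$ meets $D_k+\epsilon$. Since the source and channel are memoryless,
\begin{equation}\label{eq:single}
\begin{split}
nI(X;U_k|Y_k)&=\sum_tI(X_t;B_k^N|X^{t-1},Y_k^n)=I(X^n;B_k^N|Y_k^n)\\
&\le I(A^N;B_k^N)\le N\,I(A;B_k).
\end{split}
\end{equation}
In a degraded system, passing $B_{k+1}^N$ and $Y_{k+1,>Q}$ through the degrading channels shows that $U_k\preceq U_{k+1}$. Now let $\epsilon\to0$, bounding the alphabet of each $U_k$ separately in the non-degraded case.
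\end{proof}

\subsection{Converse of Theorem~\ref{th:noisy}}

Let $M$ be the transmitted message. For channels $P$ and $F$ from $X$, applied independently at each time, define
\[
\phi(P)=\tfrac1nH(M|P^n)\le\kappa+\epsilon,\qquad \Omega(P,F)=(Q,M,P^{Q-1},F_{>Q}).
\]
As a channel from $X_Q$, the variable $\Omega(P,F)$ is nondecreasing under $\preceq$ in each argument. Writing $\Omega=\Omega(P,F)$ and telescoping,
\begin{align}
\phi(F)-\phi(P)&=\frac1n\sum_t\bigl[H(M|P^{t-1},F_t,F_{>t})-H(M|P^{t-1},P_t,F_{>t})\bigr]\notag\\
&=I(\Omega;P)-I(\Omega;F)=I(X;\Omega|F)-I(X;\Omega|P).\label{eq:tele}
\end{align}
The second equality uses independence across time. The third uses the Markov chain $\Omega-X-(P,F)$.

Choose
\[
U_k=\Omega(Z,Y_k)\ \ (k<j),\qquad T=\Omega(Z,Y_j),\qquad U_k=\Omega(Y_{k+1},Y_k)\ \ (k\ge j).
\]
Since $Z\preceq Y_{j+1}$, these channels are ordered as the theorem requires, and we couple them into a chain. The estimate of decoder $k$ at time $Q$ is a function of $Y_{k,Q}$ and $\Omega((Y_k,W_k),Y_k)$. By \eqref{eq:order}, the latter is a degraded version of $U_k$. Hence $U_k$ meets $D_k+\epsilon$.

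Sum \eqref{eq:tele} over $(P,F)=(Y_{k+1},Y_k)$ for $k=j,\ldots,K$. Since $\phi(X)=0$,
\[
\phi(Y_j)=I(X;T|Y_j)+\Sigma .
\]
Next, \eqref{eq:tele} with $(P,F)=(Z,Y_j)$ gives $\phi(Z)=I(X;T|Z)+\Sigma$. Finally, for $k<j$, \eqref{eq:tele} with $(P,F)=(Z,Y_k)$ gives
\[
\phi(Y_k)=I(X;U_k|Y_k)+I(X;T|U_k,Z)+\Sigma .
\]
Each $\phi(Y_k)$ is at most $\kappa+\epsilon$, which proves the converse.\qed

\subsection{Converse of Theorem~\ref{th:two}}

The main step is that layering across several channel uses gains nothing.

\begin{lemma}\label{le:tensor}
Consider a product of $m$ two-output channels with functions $G_1,\ldots,G_m$. Let the input $A^m$ have any joint law, with marginals $p_1,\ldots,p_m$. For every finite Markov chain $T_1-\cdots-T_J-A^m-(B_1^m,B_2^m)$, with $T_0$ constant,
\[
\sum_j\max_kI(T_j;B_k^m|T_{j-1})\le\sum_tG_t(p_t).
\]
\end{lemma}

\begin{proof}
We may assume that $T_j$ includes $T_{j-1}$. Put $\Gamma_t=(B_1^{t-1},B_{2,>t})$. Telescoping $H(B_1^t,B_{2,>t}|T_j)$ over $t$ gives, for every $j$,
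\[
H(B_1^m|T_j)-H(B_2^m|T_j)=\sum_t\bigl[H(B_{1,t}|\Gamma_t,T_j)-H(B_{2,t}|\Gamma_t,T_j)\bigr].
\]
The variable $\Gamma_t$ is the same for all $j$. Subtracting consecutive identities, we get
\[
I(T_j;B_1^m|T_{j-1})-I(T_j;B_2^m|T_{j-1})=\sum_t\theta_{jt},
\]
where
\[
\theta_{jt}=I(T_j;B_{1,t}|\Gamma_t,T_{j-1})-I(T_j;B_{2,t}|\Gamma_t,T_{j-1}).
\]
For each $t$, the sequence $\Gamma_t,(\Gamma_t,T_1),\ldots,(\Gamma_t,T_J),A_t$ is admissible in \eqref{eq:G} for channel $t$. Applying $2\max(a,b)=a+b+|a-b|$ to each of its layers gives
\[
2G_t(p_t)\ge I(A_t;B_{1,t})+I(A_t;B_{2,t})+\sum_j|\theta_{jt}| .
\]
The same identity, applied to the original chain, gives
\[
2\sum_j\max_kI(T_j;B_k^m|T_{j-1})\le I(A^m;B_1^m)+I(A^m;B_2^m)+\sum_{j,t}|\theta_{jt}| .
\]
Since $I(A^m;B_k^m)\le\sum_tI(A_t;B_{k,t})$, the lemma follows.
\end{proof}

We prove both converses together. Regard $O_k=(B_k^N,Y_k^n)$, $k=1,2$, as the outputs of a product channel with input $(A^N,S_0^n)$. Consider the chain with $3n$ layers that reveals $S_{0,t}$, $S_{1,t}$, $S_{2,t}$ in this order, for $t=1,\ldots,n$.

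The estimates of decoder $k$ at time $t$ are functions of $(O_k,X^{t-1})$. Hence
\begin{align*}
\sum_tI(S_{0,t};O_k|X^{t-1})&\ge n\bigl(H(S_0)-\eta\bigr),\qquad k=1,2,\\
\sum_tI(S_{1,t};O_1|X^{t-1},S_{0,t})&\ge\sum_tI(S_{1,t};\hat S_{1,t}|S_{0,t})\ge n(r_1-\eta),\\
\sum_tI(S_{2,t};O_2|X^{t-1},S_{0,t},S_{1,t})&\ge\sum_tI(S_{2,t};\hat S_{2,t}|S_{0,t})\ge n(r_2-\eta),
\end{align*}
where $\eta\to0$ as $\epsilon\to0$. The first line is Fano's inequality. The other two use convexity and continuity of the conditional rate-distortion function, and the third also uses $H(S_2|S_0,S_1)=H(S_2|S_0)$.

Let $p$ be the average input distribution. Lemma~\ref{le:tensor} and the concavity of $G$ give
\[
H(S_0)+r_1+r_2-3\eta\le(\kappa+\epsilon)G(p)+G_Y .
\]
Keeping only the terms that involve $O_k$ gives
\[
H(S_0)+r_k-2\eta\le\tfrac1nI(X^n;O_k)\le(\kappa+\epsilon)I_k(p)+I(S_0;Y_k).
\]
In case (a), $G_Y=I(S_0;Y_k)=0$. We let $\epsilon\to0$ along a subsequence on which $p$ converges, and use the upper semicontinuity of $G$. In case (b), the link has $G(p)=I_k(p)\le1$, and the three inequalities give the stated rate.\qed

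\end{document}
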